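# Limits of Covariance Localization for Tensor Data with Unordered Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The localization estimator of Sun, Chen and Qiu (2026) needs the order of the indices in each of the $d$ modes of a tensor. We determine how far this requirement can be dropped, by allowing the covariance to be multi-bandable only after an unknown reordering of some modes. For sub-Gaussian data and fixed $d$, we find the minimax rate under the spectral norm for every decay function and all dimensions. If $d\ge2$, the decay is polynomial and the dimensions are powers of the sample size, this rate equals the rate for known order. The price is computational. With decay exponent $\alpha$, $r$ unordered modes and sufficiently long modes, a semidefinite program attains the risk exponent $2\alpha/(2\alpha+d+r)$, against the minimax exponent $2\alpha/(2\alpha+d)$. Under the hypergraph planted clique conjecture, no polynomial time estimator has a better exponent. In the same setting, programs of size $p^{O(D)}$ for a tensor with $p$ entries interpolate between the two exponents. Their risk matches, within a factor $\log p$, an unconditional lower bound for polynomial estimators of degree $D$.

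*MSC2020 subject classifications:* Primary 62H12; secondary 62C20, 68Q17.

*Keywords:* Computational lower bound, covariance matrix, localization, minimax rate, tensor data, unknown ordering.

## 1. Introduction

A large covariance matrix can be estimated from few observations if its entries decay with the distance between variables. Bickel and Levina (2008a) and Cai, Zhang and Zhou (2010) developed this theory for variables on a line. Zhang, Shen and Kong (2023) treated separable covariances of matrix data. Sun, Chen and Qiu (2026) removed separability and allowed any fixed number $d$ of modes. For polynomial decay with exponent $\alpha$, their localization estimator attains the minimax rate $n^{-2\alpha/(2\alpha+d)}+\log p/n$ on a sufficiently large lattice.

That estimator computes its weights from the lattice coordinates. Many tensors come with only some of these coordinates. In an array indexed by gene, tissue and time, only time has a given order, although the other modes may well admit orders along which dependence decays. The question is whether the guarantees of localization survive when those orders are unknown.

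Two existing approaches apply. Wagaman and Levina (2009) estimate an order by manifold learning and then band. Thresholding (Bickel and Levina, 2008b; Cai and Zhou, 2012) needs no order, but ignores the tensor structure. The closest results on optimality and computation concern spiked models. Cai, Ma and Wu (2015) found the spectral norm rate for sparse spiked covariances, and Berthet and Rigollet (2013) linked the detection of a sparse spike to planted clique. Ding et al. (2024) and Choo and d'Orsi (2021) obtained trade-offs between time and signal strength for sparse matrix and tensor spikes. Unknown permutations of modes have been studied for tensor means (Luo and Zhang, 2022; Pananjady and Samworth, 2022). A multi-bandable covariance need have no spike or eigengap, and its order need not be identifiable.

This paper gives statistical and computational limits for the whole class. We propose a localization estimator that learns its weights from half of the sample and does not need to recover the order. With exhaustive search it is minimax optimal for sub-Gaussian data. Convex versions, indexed by a search size $D$, trade accuracy for time. We prove a lower bound for degree $D$ polynomial estimators that matches their risk within a factor $\log p$, under a mild sample size condition. For polynomial decay and polynomially growing dimensions, the choice $D=1$ has the best exponent possible in polynomial time, provided the hypergraph planted clique conjecture holds.

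Section 2 reviews the results for known order. Section 3 defines the class and the estimator, Section 4 states the bounds, and Section 5 concludes. All proofs are in the supplementary material (SM) that follows.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\circ$ for the entrywise product. For a weight matrix $W=[w_{ij}]$, let $\bar W=[1-w_{ij}]$. The submatrix of $M$ with rows in $B$ and columns in $B'$ is $M_{BB'}$.

The observations $X_1,\dots,X_n$, $n\ge4$, are independent and identically distributed with covariance $\Sigma=[\sigma_{ij}]$. Their entries are indexed by the sites $i=(i_1,\dots,i_d)$ of the lattice $[p_1]\times\dots\times[p_d]$, where $d$ is fixed and $p=\prod_\ell p_\ell\ge2$. Let $\mathcal I$ be the set of integer vectors $\mathbf k$ with $1\le k_\ell\le p_\ell$, and put $V(\mathbf k)=\prod_\ell k_\ell$.

The multi-bandable class $\mathcal U(d,\tau,\epsilon)$ of Sun, Chen and Qiu (2026) consists of the positive semidefinite $\Sigma$ with $\|\Sigma\|\le\epsilon^{-1}$ and

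$$\max_j\sum_{i:\ |i_\ell-j_\ell|>k_\ell\text{ for some }\ell}|\sigma_{ij}|\le\tau(\mathbf k)\quad\text{whenever }0\le k_\ell\le p_\ell\text{ for all }\ell. \tag{2.1}$$

The decay function $\tau$ is non-negative and non-increasing in each argument. We impose (2.1) at integer $\mathbf k$, which for polynomial or exponential decay affects only constants. For sub-Gaussian data, those authors obtain the squared spectral norm rate

$$\min_{\mathbf k}\Big\{\tau^2(\mathbf k)+\frac{V(\mathbf k)}n\Big\}+\frac{\log p}n. \tag{2.2}$$

They prove a matching lower bound for polynomial decay when every $p_\ell$ exceeds the optimal bandwidth. The usual analysis of thresholding gives (2.2) with $V(\mathbf k)^2\log p$ in place of $V(\mathbf k)$, whether or not the order is known.

## 3. Methodology

### 3.1. Multi-bandable Class with Unordered Modes

Let $J\subseteq[d]$ be the set of unordered modes. A *reordering* is a map $\pi(i)=(\pi_1(i_1),\dots,\pi_d(i_d))$, where $\pi_\ell$ permutes $[p_\ell]$ and is the identity for $\ell\notin J$. Define

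$$\mathcal U_J=\big\{\Sigma:\ \Sigma\in\mathcal U(d,\tau,\epsilon)\text{ in the coordinates }\pi(i),\text{ for some reordering }\pi\big\}.$$

Thus $J=\emptyset$ gives the original class.

**Assumption 1.** $\tau(\mathbf k)=\sum_\ell\tau_\ell(k_\ell)$, where each $\tau_\ell$ is non-increasing and $\tau_\ell(p_\ell)=0$.

This is only a normalization. Given any decay function $\tau$, put $\tau_\ell(k)=\tau(p_1,\dots,k,\dots,p_d)\,\mathbb I\{k<p_\ell\}$ and $\tau^*=\sum_\ell\tau_\ell$. The sum in (2.1) runs over a union of $d$ slabs, so

$$\mathcal U(d,\tau^*/d,\epsilon)\subseteq\mathcal U(d,\tau,\epsilon)\subseteq\mathcal U(d,\tau^*,\epsilon).$$

The rates below therefore hold for every decay function, with $\tau^*$ in place of $\tau$.

### 3.2. Localization with Learned Weights

Put $n_0=\lfloor n/4\rfloor$ and $Y_m=(X_{2m}-X_{2m-1})/\sqrt2$. Let $S^{(1)}$ and $S^{(2)}$ be the averages of $Y_mY_m^{\mathsf T}$ over $m\le n_0$ and over $n_0<m\le2n_0$. They are independent and unbiased for $\Sigma$.

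Fix a scaling vector $\mathbf k\in\mathcal I$. Given a reordering $\pi$, assign site $i$ to the *cell* $c(i)=(\lceil\pi_\ell(i_\ell)/k_\ell\rceil)_{\ell\le d}$. Two cells are *adjacent* if they differ by at most one in every coordinate. Let $W_\pi$ be the indicator matrix of pairs of sites in adjacent cells.

We use two sets of weights. The exhaustive set $\mathcal W_{\rm ex}$ consists of all the $W_\pi$. The convex set $\mathcal W_{\rm cv}$ consists of the symmetric $W$ such that

$$0\le w_{ij}\le1,\qquad\sum_jw_{ij}\le3^dV(\mathbf k),\qquad w_{ij}=\langle u_i,v_j\rangle\text{ for some vectors with }\|u_i\|^2,\|v_j\|^2\le3^d. \tag{3.1}$$

The last condition is a semidefinite constraint, known as a max-norm bound. Jalali and Srebro (2012) used it as a relaxation for clustering. Here it stops the weights from following the signs of the noise.

Next fix a search vector $\mathbf t\in\mathcal I$ with $t_\ell=k_\ell$ for $\ell\notin J$. A *$\mathbf t$-box* is a product $B_1\times\dots\times B_d$. For $\ell\in J$, the factor $B_\ell$ is any set of $t_\ell$ indices. For $\ell\notin J$, it is one of the intervals $\{s\in[p_\ell]:\lceil s/t_\ell\rceil=\text{const}\}$. With $q=\prod_\ell\lceil k_\ell/t_\ell\rceil$, define

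$$\|M\|_{(\mathbf t)}=\max_{\mathbf t\text{-boxes }B,B'}\|M_{BB'}\|,\qquad\Phi(M)=\min_R\big\{\|R\|+q\|M-R\|_{(\mathbf t)}\big\}.$$

The proposed estimator is

$$\hat\Sigma=\hat W\circ S^{(2)},\quad\text{where }\hat W\text{ minimizes }\Phi(\bar W\circ S^{(1)})\text{ over }W\in\mathcal W\text{ to within }1/n. \tag{3.2}$$

The *exhaustive estimator* takes $\mathcal W=\mathcal W_{\rm ex}$ and $\mathbf t=\mathbf k$.

For an integer $D\ge1$, define the inflated volume

$$V_D(\mathbf k)=\prod_\ell a_\ell,\qquad a_\ell=\begin{cases}k_\ell,&\ell\notin J,\\ \min\{p_\ell,\ k_\ell\lceil k_\ell/D\rceil\},&\ell\in J.\end{cases} \tag{3.3}$$

The *convex estimator of search size $D$* takes $\mathcal W=\mathcal W_{\rm cv}$. For $\ell\in J$ it takes $t_\ell=p_\ell$ if $a_\ell=p_\ell$, and $t_\ell=\min(k_\ell,D)$ otherwise. There are then at most $p^D$ boxes, so (3.2) is a semidefinite program of size $p^{O(D)}$. For fixed $D$ it is solvable in polynomial time.

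## 4. Theoretical Results

**Assumption 2.** For some $0<\rho\le\epsilon$, $\mathbb P\{|v^{\mathsf T}(X_1-\mathbb EX_1)|>z\}\le2\exp(-\rho z^2/2)$ for all $z>0$ and all unit vectors $v$.

Upper bounds hold uniformly over the laws that satisfy Assumption 2 and have covariance in $\mathcal U_J$. Lower bounds use centered Gaussian laws, which are among these. Until the Example, the constants $c,C>0$ depend only on $d$, $\epsilon$ and $\rho$.

The first lemma is deterministic. It controls the bias of the learned weights without requiring them to be close to any $W_\pi$.

**Lemma 1.** *For $\Sigma\in\mathcal U_J$ and either set of weights,*

$$\|\Sigma-\hat W\circ\Sigma\|\le C\big\{\tau(\mathbf k)+q\|S^{(1)}-\Sigma\|_{(\mathbf t)}+1/n\big\}.$$

The logarithm of the number of $\mathbf t$-boxes is at most

$$L(\mathbf t)=\log p+\sum_{\ell\in J}t_\ell\log(ep_\ell/t_\ell).$$

**Lemma 2.** *Under Assumption 2, the following hold for $u=1,2$.*

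*(a) With $z=\{V(\mathbf t)+L(\mathbf t)\}/n$, we have $\mathbb E\|S^{(u)}-\Sigma\|_{(\mathbf t)}^2\le C(z+z^2)$.*

*(b) If $V(\mathbf k)\log^3(np)\le n$, every fixed $W\in\mathcal W_{\rm cv}$ satisfies $\mathbb E\|W\circ(S^{(u)}-\Sigma)\|^2\le CV(\mathbf k)\log p/n$.*

These lemmas give the two upper bounds.

**Theorem 1.** *Under Assumption 2, if $V(\mathbf k)+L(\mathbf k)\le n$, the exhaustive estimator satisfies*

$$\sup_{\mathcal U_J}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\Big\{\tau^2(\mathbf k)+\frac{V(\mathbf k)+L(\mathbf k)}n\Big\}.$$

**Theorem 2.** *Under Assumption 2, if $V_D(\mathbf k)\log^3(np)\le n$, the convex estimator of search size $D$ satisfies*

$$\sup_{\mathcal U_J}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\Big\{\tau^2(\mathbf k)+\frac{V_D(\mathbf k)+q^2L(\mathbf t)+V(\mathbf k)\log p}n\Big\}. \tag{4.1}$$

*The right side is at most $C\{\tau^2(\mathbf k)+V_D(\mathbf k)\log p/n\}$.*

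We turn to lower bounds. Define

$$\psi=\min_{\mathbf k\in\mathcal I}\Big\{\tau^2(\mathbf k)+\frac{V(\mathbf k)+L(\mathbf k)}n\Big\},\qquad\psi_D=\min_{\mathbf k\in\mathcal I}\Big\{\tau^2(\mathbf k)+\frac{V_D(\mathbf k)}n\Big\}.$$

**Theorem 3.** *For Gaussian data, under Assumption 1,*

$$\inf_{\hat\Sigma}\sup_{\mathcal U_J}\mathbb E\|\hat\Sigma-\Sigma\|^2\ge c\min(1,\psi).$$

The zero estimator has risk at most $\epsilon^{-2}$. Theorems 1 and 3 thus show that the minimax risk is of order $\min(1,\psi)$, with no condition on the dimensions. For $J=\emptyset$, they show that (2.2), capped at one, is the minimax rate for every normalized decay function and every shape of lattice. An unordered mode adds $k_\ell\log(ep_\ell/k_\ell)$ to the volume.

For estimators of low degree, an unordered mode multiplies the volume.

**Theorem 4.** *Suppose that the data are Gaussian, Assumption 1 holds and $1\le D\le n$. Every estimator whose entries are polynomials of degree at most $D$ in the data satisfies*

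$$\sup_{\mathcal U_J}\mathbb E\|\hat\Sigma-\Sigma\|^2\ge c\min(1,\psi_D).$$

*Moreover, there are $\Sigma_0\in\mathcal U_J$ and a prior on $\{\Sigma\in\mathcal U_J:\|\Sigma-\Sigma_0\|^2\ge c\min(1,\psi_D)\}$ such that every polynomial $f$ of degree at most $D$ satisfies $|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f$. Here $0$ refers to $\Sigma_0$ and $1$ to the mixture.*

When $\psi_D\log^3(np)\le1$, Theorems 2 and 4 differ by at most a factor of order $\log p$. Theorem 4 is unconditional, but it concerns a restricted family of procedures, to which (3.2) does not belong. Reading degree $D$ as running time $p^{O(D)}$ is a common heuristic (Bandeira, Kunisky and Wein, 2020; Schramm and Wein, 2022). None of our proofs relies on it.

**Example** (Polynomial decay). Fix positive constants $C_0,\alpha_\ell,\beta_\ell$, on which other constants may now depend, and let

$$\tau_\ell(k)=C_0\max(k,1)^{-\alpha_\ell}\,\mathbb I\{k<p_\ell\},\qquad p_\ell=\lceil n^{\beta_\ell}\rceil. \tag{4.2}$$

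Take $D=\lceil n^\delta\rceil$ with $0\le\delta\le1$. Let $\gamma_\delta\in(0,1)$ be the unique root of $\gamma+\sum_\ell b_\ell(\gamma)=1$, where

$$b_\ell(\gamma)=\begin{cases}\min\{\beta_\ell,\ \gamma/(2\alpha_\ell)\},&\ell\notin J,\\ \min\big\{\beta_\ell,\ \max\{\gamma/(2\alpha_\ell),\ \gamma/\alpha_\ell-\delta\}\big\},&\ell\in J.\end{cases} \tag{4.3}$$

Then $\psi_D\asymp n^{-\gamma_\delta}$. Indeed, the choice $k_\ell=\min\{p_\ell,\lceil n^{\gamma_\delta/(2\alpha_\ell)}\rceil\}$ gives $\tau^2(\mathbf k)\le Cn^{-\gamma_\delta}$ and $V_D(\mathbf k)\asymp n^{1-\gamma_\delta}$. Conversely, any vector with $\tau^2\le n^{-\gamma_\delta}$ is, in each coordinate, at least a constant multiple of this choice.

Let $\gamma^*$ be the root for $J=\emptyset$, so that (2.2) is of order $n^{-\gamma^*}$. If $d\ge2$, the corresponding $\mathbf k$ has $L(\mathbf k)=O(\max_\ell k_\ell\log n)=o\{V(\mathbf k)\}$. Hence

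$$\psi\asymp n^{-\gamma^*}\quad\text{for every }J. \tag{4.4}$$

So the known order rate remains attainable when no mode is ordered. This needs at least two modes. For $d=1$, $J=\{1\}$ and $\beta_1>1/(2\alpha_1+1)$, the rate deteriorates to $(\log n/n)^{2\alpha_1/(2\alpha_1+1)}$.

Now let all $\alpha_\ell=\alpha$, $r=|J|$ and all $\beta_\ell\ge2/(2\alpha+d+r)$. Then

$$\gamma^*=\frac{2\alpha}{2\alpha+d},\qquad\gamma_\delta=\frac{2\alpha(1+r\delta)}{2\alpha+d+r}\quad\text{for }0\le\delta\le\frac1{2\alpha+d}. \tag{4.5}$$

The exponent rises linearly in $\delta$ until it reaches $\gamma^*$. If $0<r<d$ and $\delta<1/(2\alpha+d)$, the last two terms of the numerator in (4.1) are $o\{V_D(\mathbf k)\}$. Theorems 2 and 4 then agree up to constants.

A bound for all polynomial time estimators needs a hardness assumption. We use a weak form of the hypergraph planted clique conjecture (Zhang and Xia, 2018; Luo and Zhang, 2022). Let $\mathcal G_h(N)$ be the $h$-uniform hypergraph on $N$ vertices whose edges appear independently with probability $1/2$. As is usual in such reductions, algorithms may use real arithmetic and draw uniform and Gaussian variables.

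**Assumption 3.** Fix any $h\ge2$ and $\zeta\in(0,1/2)$. No randomized polynomial time test distinguishes, with total error tending to zero, $\mathcal G_h(N)$ from $\mathcal G_h(N)$ with a clique planted on $\lceil N^{1/2-\zeta}\rceil$ uniformly random vertices.

**Theorem 5.** *Suppose that (4.2) and Assumption 3 hold, and let $\eta>0$. No randomized polynomial time estimator satisfies $\sup_{\mathcal U_J}\mathbb E\|\hat\Sigma-\Sigma\|^2=O(n^{-\gamma_0-\eta})$ for Gaussian data.*

By Theorem 2 with $D=1$, the risk $O(n^{-\gamma_0}\log n)$ is attained in polynomial time. Under Assumption 3, $\gamma_0$ is therefore the exact polynomial time exponent. By (4.3), $\gamma_0<\gamma^*$ exactly when some $\ell\in J$ has $\beta_\ell>\gamma^*/(2\alpha_\ell)$.

For instance, take $d=3$ and $\alpha=1$ in (4.5). The minimax exponent is $2/5$ for every $J$. The polynomial time exponents for one, two and three unordered modes are $1/3$, $2/7$ and $1/4$. The usual bound for thresholding has exponent $1/4$ in all three cases.

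## 5. Conclusion

Under (4.2) with $d\ge2$, the rate of Sun, Chen and Qiu (2026) can be attained without knowing the order of any mode. Under Assumption 3, it cannot be attained in polynomial time once an unordered mode is longer than its optimal bandwidth by a power of $n$. Our scaling vector is chosen with knowledge of $\tau$, as in their theory. We have not treated its selection from data, and we have not removed the factor $\log p$ between Theorems 2 and 4 in general.

## Supplementary Material

### S1. Proofs of Lemmas 1 and 2

We first record four facts.

**(F1)** $\mathcal W_{\rm ex}\subseteq\mathcal W_{\rm cv}$. A cell has at most $V(\mathbf k)$ sites and at most $3^d$ adjacent cells. In (3.1), take $u_i$ to be the basis vector of $c(i)$, and $v_j$ the sum of the basis vectors of the cells adjacent to $c(j)$.

**(F2)** $\|W_\pi\circ M\|\le3^d\|M\|_{(\mathbf k)}$. Split $W_\pi\circ M$ according to the offset $c(i)-c(j)\in\{-1,0,1\}^d$. Each part has at most one nonzero block in each block row and block column, so its norm is that of its largest block. Every cell lies in a $\mathbf k$-box.

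**(F3)** $\Phi$ is subadditive, and

$$\|M\|_{(\mathbf k)}\le\Phi(M)\le\min\{\|M\|,\ q\|M\|_{(\mathbf t)}\}.$$

Only the first inequality needs proof. A $\mathbf k$-box splits into at most $q$ sets, each inside a $\mathbf t$-box. A $q\times q$ block matrix has norm at most $q$ times that of its largest block. Thus $\|M-R\|_{(\mathbf k)}\le q\|M-R\|_{(\mathbf t)}$, while $\|R\|_{(\mathbf k)}\le\|R\|$.

**(F4)** For $W\in\mathcal W_{\rm cv}$, $\|\bar W\circ M\|_{(\mathbf t)}\le(1+3^d)\|M\|_{(\mathbf t)}$. This is Schur's multiplier inequality. For unit vectors $x,y$ supported on boxes $B,B'$, the Cauchy–Schwarz inequality gives

$$|x^{\mathsf T}(W\circ M)y|=\Big|\sum_s\sum_{i,j}(x_iu_{is})M_{ij}(y_jv_{js})\Big|\le\|M_{BB'}\|\Big(\sum_ix_i^2\|u_i\|^2\sum_jy_j^2\|v_j\|^2\Big)^{1/2}\le3^d\|M_{BB'}\|.$$

*Proof of Lemma 1.* Let $\pi$ be a reordering in which $\Sigma$ is multi-bandable. Put $\Delta=S^{(1)}-\Sigma$ and $E=\Sigma-\hat W\circ\Sigma$.

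Sites in non-adjacent cells are more than $k_\ell$ apart in some mode $\ell$. By (2.1), the absolute row sums of $\bar W_\pi\circ\Sigma$ are at most $\tau(\mathbf k)$. The same holds for $\bar W_\pi\circ E$, because $|E_{ij}|\le|\sigma_{ij}|$. Both matrices are symmetric, so

$$\|\bar W_\pi\circ\Sigma\|\le\tau(\mathbf k),\qquad\|\bar W_\pi\circ E\|\le\tau(\mathbf k). \tag{S.1}$$

By (F3) and (F4), simultaneously for all $W\in\mathcal W_{\rm cv}$,

$$|\Phi(\bar W\circ S^{(1)})-\Phi(\bar W\circ\Sigma)|\le(1+3^d)q\|\Delta\|_{(\mathbf t)}.$$

Since $W_\pi$ is feasible in (3.2), it follows that

$$\Phi(E)\le\Phi(\bar W_\pi\circ\Sigma)+2(1+3^d)q\|\Delta\|_{(\mathbf t)}+1/n\le\tau(\mathbf k)+Cq\|\Delta\|_{(\mathbf t)}+1/n.$$

Finally, (F2), (F3) and (S.1) give $\|E\|\le\|W_\pi\circ E\|+\|\bar W_\pi\circ E\|\le3^d\Phi(E)+\tau(\mathbf k)$. ∎

*Proof of Lemma 2.* (a) For unit vectors $x,y$, the product $(x^{\mathsf T}Y_m)(y^{\mathsf T}Y_m)$ is sub-exponential. By Bernstein's inequality,

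$$\mathbb P\big\{|x^{\mathsf T}(S^{(u)}-\Sigma)y|>C(\sqrt{s/n}+s/n)\big\}\le2e^{-s}.$$

The norm of a block is at most twice the maximum of this form over two $1/4$-nets, each of size at most $9^{V(\mathbf t)}$. There are at most $e^{2L(\mathbf t)}$ pairs of boxes. Take a union bound with $s=2V(\mathbf t)\log9+2L(\mathbf t)+s'$ and integrate over $s'>0$.

(b) The argument is that of Chen, Gittens and Tropp (2012). For independent centered symmetric $p\times p$ matrices $Z_m$, Theorem I of Tropp (2016) gives

$$\mathbb E\Big\|\sum_mZ_m\Big\|^2\le C\log p\,\Big\|\sum_m\mathbb EZ_m^2\Big\|+C\log^2p\ \mathbb E\max_m\|Z_m\|^2.$$

Take $Z_m=n_0^{-1}W\circ(Y_mY_m^{\mathsf T}-\Sigma)$, and let $Y$ be a copy of $Y_1$ with entries $Y(i)$. For a unit vector $v$, the sub-Gaussian bound on fourth moments gives

$$\mathbb E\|(W\circ YY^{\mathsf T})v\|^2=\sum_i\mathbb E\,Y(i)^2\Big(\sum_jw_{ij}v_jY(j)\Big)^2\le C\sum_{i,j}w_{ij}^2v_j^2\le CV(\mathbf k).$$

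Hence $\|\sum_m\mathbb EZ_m^2\|\le CV(\mathbf k)/n$. Also $\|W\circ YY^{\mathsf T}\|\le3^dV(\mathbf k)\|Y\|_\infty^2$ and $\mathbb E\max_m\|Y_m\|_\infty^4\le C\log^2(np)$. The second term is thus at most $CV(\mathbf k)^2\log^2p\,\log^2(np)/n^2$, which by hypothesis is at most $CV(\mathbf k)\log p/n$. ∎

### S2. Proofs of Theorems 1 and 2

Write $\hat\Sigma-\Sigma=\hat W\circ(S^{(2)}-\Sigma)-(\Sigma-\hat W\circ\Sigma)$.

For the exhaustive estimator, $q=1$, and by (F2) the first term has norm at most $3^d\|S^{(2)}-\Sigma\|_{(\mathbf k)}$. Lemmas 1 and 2(a) give Theorem 1.

For the convex estimator, condition on $S^{(1)}$ and apply Lemma 2(b) to the first term. This is allowed because $V(\mathbf k)\le V_D(\mathbf k)$. The choice of $\mathbf t$ gives $\lceil k_\ell/t_\ell\rceil^2t_\ell\le2a_\ell$ in every mode. Therefore

$$q^2V(\mathbf t)\le2^dV_D(\mathbf k),\qquad L(\mathbf t)\le CV(\mathbf t)\log p.$$

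In particular $z\le C$ in Lemma 2(a). By Lemma 1, the second term has mean squared norm at most $C[\tau^2(\mathbf k)+q^2\{V(\mathbf t)+L(\mathbf t)\}/n]$. Both assertions of Theorem 2 follow. ∎

### S3. Proof of Theorem 3

Call a unit vector *flat* if its nonzero entries have equal modulus. Put $\kappa=\min\{1,1/(2\epsilon)\}$ and

$$\Sigma_0=\kappa I,\qquad\Sigma_x=\kappa(I+\theta xx^{\mathsf T}).$$

For flat $x$, the absolute row sums of $xx^{\mathsf T}$ are at most one.

**Lemma S1.** *Under Assumption 1, let $F$ be a positive function on $\mathcal I$, and let $\omega=\min_{\mathbf k}\{\tau^2(\mathbf k)+F(\mathbf k)/n\}$. There is $\mathbf k\in\mathcal I$ with $F(\mathbf k)\ge n\omega/2$ such that $\Sigma_x\in\mathcal U_J$ for every flat $x$ supported in a $\mathbf k$-box and every $0\le\theta\le\min\{1,d^{-1}\sqrt{\omega/2}\}$.*

*Proof.* Put $s=d^{-1}\sqrt{\omega/2}$ and $k_\ell=\min\{k\ge1:\tau_\ell(k)\le s\}$. Then $\tau^2(\mathbf k)\le\omega/2$, so $F(\mathbf k)\ge n\omega/2$.

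Reorder so that all factors of the box are intervals, and consider (2.1) at a vector $\mathbf k'$. If $k'_\ell\ge k_\ell-1$ for all $\ell$, the sum vanishes. Otherwise some $k'_\ell\le k_\ell-2$, and the sum is at most $\theta\le s<\tau_\ell(k_\ell-1)\le\tau(\mathbf k')$. Also $\|\Sigma_x\|\le2\kappa\le\epsilon^{-1}$. ∎

Apply the lemma with $F=V+L$. Suppose we have $m\ge1$ flat vectors, each supported in a $\mathbf k$-box, whose pairwise inner products have modulus at most $1/2$. The matrices $\Sigma_0$ and $\Sigma_x$ are then pairwise at least $\kappa\theta/2$ apart. The Kullback–Leibler divergence of the sample law under $\Sigma_x$ from that under $\Sigma_0$ is

$$\tfrac n2\{\theta-\log(1+\theta)\}\le n\theta^2/4.$$

By the two point bound and Fano's lemma (Tsybakov, 2009, Theorems 2.2 and 2.5), the minimax risk is at least $c\theta^2$ whenever $n\theta^2\le c\log(m+1)$.

We exhibit three such families. If a random candidate conflicts with any fixed candidate with probability at most $\xi$, then a maximal family without conflicts has at least $1/\xi$ members.

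1. The coordinate vectors give $m=p$.
2. Take normalized sign vectors on $\prod_\ell[k_\ell]$. Hoeffding's inequality gives $\xi\le2e^{-V(\mathbf k)/8}$, so $\log(m+1)\ge cV(\mathbf k)$.
3. Let $\ell\in J$ and $g=\lfloor p_\ell/k_\ell\rfloor\ge8$. Form $k_\ell$ disjoint groups of $g$ indices in mode $\ell$. Choose one index from each group, set the other coordinates to $1$, and take the normalized indicator of these sites. Then $\xi\le2^{k_\ell}g^{-k_\ell/2}$, so $\log m\ge ck_\ell\log(ep_\ell/k_\ell)$.

If $g<8$, then $k_\ell\log(ep_\ell/k_\ell)\le4V(\mathbf k)$, which the second family covers. The largest family therefore has $\log(m+1)\ge c\{V(\mathbf k)+L(\mathbf k)\}\ge cn\psi/2$. Take $\theta^2=c\min(1,\psi)$ with $c$ small. ∎

### S4. Proof of Theorem 4

Take $\mathbf k$ from Lemma S1 with $F=V_D$. Put $g_\ell=\lfloor a_\ell/k_\ell\rfloor$ and $P=\prod_\ell k_\ell g_\ell$, so that $P\ge2^{-d}V_D(\mathbf k)\ge2^{-d-1}n\psi_D$. Choose $\theta^2=c\min(1,\psi_D)$, with $c$ so small that Lemma S1 applies, $\theta\le1/2$, and

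$$4^dn\theta^2/P\le1/6. \tag{S.2}$$

*The prior.* In each mode, split $[k_\ell g_\ell]$ into $k_\ell$ groups of size $g_\ell$. Form $B_\ell$ by choosing one index from each group, uniformly and independently. For $\ell\notin J$ we have $g_\ell=1$, so $B=\prod_\ell B_\ell$ is a $\mathbf k$-box. Let $x$ have independent uniform entries $\pm V(\mathbf k)^{-1/2}$ on $B$ and vanish elsewhere.

Let $x'$ be an independent copy. The overlaps $O_\ell=|B_\ell\cap B'_\ell|$ are independent binomial variables with means $\mu_\ell=k_\ell/g_\ell$. If $g_\ell=1$, then $O_\ell=\mu_\ell$. Otherwise $k_\ell>D$ and $g_\ell\le2k_\ell/D$, so $\mu_\ell\ge D/2$. The binomial moment bound $\mathbb EO_\ell^s\le(\mu_\ell+s)^s$ shows that in both cases $\mathbb EO_\ell^s\le(4\mu_\ell)^s$ for integers $s\le D/2+1$.

Given the boxes, $V(\mathbf k)\langle x,x'\rangle$ is a sum of $\prod_\ell O_\ell$ independent signs. Since $\prod_\ell\mu_\ell/V(\mathbf k)^2=1/P$, we get

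$$\mathbb E\langle x,x'\rangle^{2s}\le(2s-1)!!\,(4^d/P)^s,\qquad s\le D/2+1. \tag{S.3}$$

*The likelihood ratio.* Divide the data by $\sqrt\kappa$. Let $\Lambda_x$ be the likelihood ratio of $\Sigma_x$ to $\Sigma_0$, projected in $L^2(\mathbb P_0)$ onto the polynomials of degree at most $D$. We use the Hermite calculation of Bandeira, Kunisky and Wein (2020).

For one observation $X$, the ratio is $\sum_s\theta^s\mathrm{He}_{2s}(x^{\mathsf T}X)/(2^ss!)$. Its components of degree $2s$ for $x$ and $x'$ have inner product $\binom{2s}s(\theta\langle x,x'\rangle/2)^{2s}$. These are the Taylor terms of $(1-\theta^2\langle x,x'\rangle^2)^{-1/2}$. Multiplying over $n$ observations and using $D\le n$ gives

$$\mathbb E_0\Lambda_x\Lambda_{x'}=\sum_{s\le D/2}\binom{n/2+s-1}s(\theta\langle x,x'\rangle)^{2s}\le\sum_{s\le D/2}\frac{(n\theta^2)^s}{s!}\langle x,x'\rangle^{2s}. \tag{S.4}$$

*Testing.* Let $\Lambda$ be the prior mean of $\Lambda_x$. Since $(2s-1)!!\le2^ss!$, (S.2)–(S.4) give $\mathbb E_0\Lambda^2\le\sum_s3^{-s}=3/2$. We have $\mathbb E_0\Lambda=1$ and $\mathbb E_1f-\mathbb E_0f=\operatorname{Cov}_0(f,\Lambda)$. The second assertion follows from the Cauchy–Schwarz inequality.

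*Estimation.* Let $H$ be the prior mean of $\Lambda_x\,xx^{\mathsf T}$. Since $(2s+1)!!\le3^ss!$, its Frobenius norm satisfies

$$\mathbb E_0\|H\|_F^2=\mathbb E\big[\langle x,x'\rangle^2\,\mathbb E_0\Lambda_x\Lambda_{x'}\big]\le\frac{4^d}P\sum_s2^{-s}\le\frac{2\cdot4^d}P.$$

The matrix $H$ has rank at most $P$, so its nuclear norm satisfies $\mathbb E_0\|H\|_*^2\le2\cdot4^d$.

Let $\hat\Sigma$ have degree at most $D$ and maximal risk $\kappa^2\xi^2$, and put $G=\hat\Sigma/\kappa-I$. Under $\Sigma_x$, the polynomial $x^{\mathsf T}Gx$ has mean at least $\theta-\xi$. This mean equals $\mathbb E_0(\Lambda_x\,x^{\mathsf T}Gx)$. Averaging over the prior,

$$\theta-\xi\le\mathbb E_0\langle G,H\rangle\le(\mathbb E_0\|G\|^2)^{1/2}(\mathbb E_0\|H\|_*^2)^{1/2}\le2^{d+1}\xi.$$

Hence $\xi\ge\theta/(1+2^{d+1})$. ∎

### S5. Proof of Theorem 5

Suppose that such an estimator exists. We turn it into a test that contradicts Assumption 3. The conversion of bits to Gaussian variables, Gaussian cloning, and the completion of a noise covariance to the identity are standard devices (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018; Brennan and Bresler, 2020).

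*Step 1: parameters.* Write $\gamma=\gamma_0$, and let $b_\ell=b_\ell(\gamma)$ be as in (4.3) with $\delta=0$. Fix an integer $M\ge2(d+1)/\eta$ such that every $m_\ell=\lfloor Mb_\ell\rfloor$ is positive. Put $m=\sum_\ell m_\ell$ and $n=N^M$. Since $\sum_\ell b_\ell=1-\gamma$,

$$n^{1-\gamma}N^{-d}\le N^m\le n^{1-\gamma}. \tag{S.5}$$

Take $h=2m$, $\zeta=1/(4m)$ and $K=\lceil N^{1/2-\zeta}\rceil$. Fix disjoint sets $G_1,\dots,G_m$ of $\lfloor N/m\rfloor$ vertices each. The test performs one run for each $w\in\prod_aG_a$.

Suppose a clique $Q$ is planted. By Chebyshev's inequality, with probability tending to one, $|Q\cap G_a|\ge K/(2m)+1$ for all $a$. Condition on such a $Q$. In Steps 2–5 we analyze a fixed run in which every $w_a$ lies in $Q$.

*Step 2: a spiked Gaussian matrix.* Let $A=\prod_a(G_a\setminus\{w_a\})$ and $T=A\cap Q^m$. For $u,v\in A$, let $e(u,v)$ be the $2m$-set whose part in $G_a$ is $\{u_a,v_a\}$ if $u_a\ne v_a$, and $\{u_a,w_a\}$ otherwise. Each set arises from at most $2^m$ ordered pairs. Moreover, $e(u,v)\subseteq Q$ if and only if $u,v\in T$.

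Put $\mu=1/\log N$. Let $\phi$ be the standard normal density, and let $f_1$ be the $\mathcal N(\mu,1)$ density conditioned on $(-\infty,1/(4\mu)]$. For large $N$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density. By rejection sampling, replace each present edge by a draw from $f_1$ and each absent edge by a draw from $f_0$.

Sets not contained in $Q$ receive independent $\mathcal N(0,1)$ variables. Each set inside $Q$ receives a variable within total variation $e^{-c\log^2N}$ of $\mathcal N(\mu,1)$.

Append $2^m-1$ independent standard normals to each variable, and apply an orthogonal matrix whose first column has all entries $2^{-m/2}$. This turns a normal variable into $2^m$ independent copies, with the mean multiplied by $2^{-m/2}$. Give each pair $(u,v)$ its own copy for $e(u,v)$. Up to total variation $o(1)$, we obtain the $|A|\times|A|$ matrix

$$\Gamma=\lambda xx^{\mathsf T}+\Xi,\qquad x=|T|^{-1/2}\mathbf 1_T,\qquad\lambda=2^{-m/2}\mu|T|,$$

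where $\Xi$ has independent standard normal entries. Here $\lambda^2\asymp N^{m-1/2}/\log^2N$.

*Step 3: a sample.* Draw independent $|A|\times n$ standard Gaussian matrices $Z,Z'$, and put $\sigma=1/(2\sqrt n)$. Since $|A|=o(n)$, we have $\sigma\|Z\|\le1$ with probability tending to one. Abandon the run if this fails, and otherwise form

$$(I+\sigma\Gamma)Z+Z'(I_n-\sigma^2Z^{\mathsf T}Z)^{1/2}. \tag{S.6}$$

Given $Z$, the matrix $\sigma\Xi Z+Z'(I_n-\sigma^2Z^{\mathsf T}Z)^{1/2}$ has independent $\mathcal N(0,I_n)$ rows. Up to total variation $o(1)$, the columns of (S.6) are therefore independent centered Gaussian vectors with covariance

$$(I+\sigma\lambda xx^{\mathsf T})^2+I=2(I+\theta xx^{\mathsf T}),\qquad\theta=\sigma\lambda+\sigma^2\lambda^2/2.$$

By (S.5) and the choice of $M$, for large $N$,

$$n^{-\gamma-\eta/2}\le\theta^2=o(n^{-\gamma}). \tag{S.7}$$

*Step 4: embedding.* Allot $m_\ell$ of the factors of $A$ to mode $\ell$, and identify their product with an initial interval of $[p_\ell]$. Its length is at most $N^{m_\ell}\le n^{b_\ell}\le p_\ell$. Multiply the sample by $\sqrt{\kappa/2}$, and fill the other sites with independent $\mathcal N(0,\kappa)$ variables. The covariance is now $\Sigma_x$, as defined in Section S3.

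The support of $x$ is a product over modes. For $\ell\notin J$, its factor lies in an interval of length at most $n^{b_\ell}\le n^{\gamma/(2\alpha_\ell)}$. For $\ell\in J$, its factor has at most $K^{m_\ell}\le n^{b_\ell/2}\le n^{\gamma/(2\alpha_\ell)}$ elements, and a reordering makes it an interval.

After this reordering, the sum in (2.1) vanishes unless $k_\ell<\min\{p_\ell,n^{\gamma/(2\alpha_\ell)}\}$ for some $\ell$. In that case, for large $N$, it is at most $\theta\le C_0n^{-\gamma/2}\le\tau(\mathbf k)$. Hence $\Sigma_x\in\mathcal U_J$.

*Step 5: the test.* Apply the estimator to the sample. By (S.7) and Markov's inequality, $\|\hat\Sigma-\Sigma_x\|\le\kappa\theta n^{-\eta/8}$ with probability tending to one. By the Davis–Kahan theorem, the leading unit eigenvector $\hat x$ of the symmetric part of $\hat\Sigma$ then satisfies $\min_\pm\|\hat x\pm x\|\le Cn^{-\eta/8}$. The distribution $(\hat x_i^2)_i$ is thus within total variation $Cn^{-\eta/8}$ of the uniform distribution on $T$.

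Draw $\nu=\lceil\log^2N\rceil$ sites independently from $(\hat x_i^2)_i$. The run *succeeds* if they lie in $A$ and their $G_1$ coordinates are $\nu$ distinct vertices that form a clique of the input. Since $\nu n^{-\eta/8}\to0$ and $\nu^2=o(K)$, the run under study succeeds with probability tending to one.

Declare a planted clique if any run succeeds. There are at most $N^m$ runs, each taking polynomial time. Under $\mathcal G_h(N)$, a clique of size $\nu$ exists with probability at most $N^\nu2^{-\binom\nu{2m}}\to0$. The total error therefore tends to zero, which contradicts Assumption 3. ∎
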